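\documentclass{easychair}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newcommand{\I}{\emph{I}\xspace}
\newcommand{\Me}{\emph{Me}\xspace}
\newcommand{\You}{\emph{You}\xspace}
\newcommand{\PNL}{\textbf{PNL}\xspace}
\newcommand{\dPNL}{\textbf{dPNL}\xspace}
\newcommand{\M}{\mathbb{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\DG}{\mathbf{DG}}
\newcommand{\HS}{\mathbf{HS}}
\newcommand{\seq}{\Rightarrow}
\newcommand{\md}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Reasoning About Changing Signed Networks:\\ From Adequate Games to Bounded Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
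\institute{}
\authorrunning{}
\titlerunning{Reasoning About Changing Signed Networks}

\begin{document}
\maketitle

\begin{abstract}
The modal logic PNL describes networks of friends and enemies, and its dynamic extension describes the effect of adding links or changing their signs. Freiman, Olarte, Pimentel and Ferm\"uller proved that a provability game and a cut-free sequent system capture static PNL over two classes of networks. We extend their theorem to the full dynamic language and to every class given by forbidden finite subnetworks, where the class constrains the network before any update. We then determine when the game can be bounded, for all 1024 classes given by forbidden triads. If the permitted triads include one of three explicit patterns, validity is undecidable and no computable bound on the number of rounds preserves adequacy. Otherwise such a bound exists, and validity is complete for coNP, coNExpTime, co2NExpTime or co3NExpTime, according to a criterion on the triads. We also show that forbidding a single triad can make even static PNL undecidable.
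\end{abstract}

\section{Introduction}\label{sec:intro}

Balance theory explains the polarization of a group by conditions on its \emph{triads}, the configurations formed by three agents. If any two agents are friends or enemies, and every triad has an even number of hostile links, then the group falls into at most two camps~\cite{CH56}. Permitting three mutual enemies allows any number of camps~\cite{Davis67}. Another classical condition forbids two friends of an agent to be strangers~\cite{Gran73}. Reasoning about such theories means reasoning over classes of networks in which some triads are forbidden.

The modal logic \PNL~\cite{XA20} has one modality for friends and one for enemies. Pedersen, Smets and {\AA}gotnes~\cite{PSA21} added modalities that create links or change their signs, giving the language called \dPNL in~\cite{FOPF24}. Our starting point is the main result of Freiman, Olarte, Pimentel and Ferm\"uller~\cite[Theorems~2 and~3]{FOPF24}; see also~\cite{POLFF25}. They consider a game between two players, \I (or \Me) and \You, and prove that a static sequent is valid iff \I have a winning strategy iff the sequent has a cut-free proof. This is shown for all networks and for the collectively connected ones. They also propose a calculus for \dPNL, but as printed it derives invalid sequents (Remark~\ref{rem:dds}). Their game has no bound on its length, and their results do not say whether its winner can be computed. More recently, Joinet and Olarte~\cite{JO26} gave a labeled calculus for reasoning about balance in a static language.

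We strengthen the adequacy theorem in two steps. First, we record the history of updates separately for each formula (Section~\ref{sec:game}). This yields an adequate game and a cut-free calculus for all of \dPNL, over every class of initial networks given by forbidden finite subnetworks (Theorem~\ref{thm:adequacy} in Section~\ref{sec:disj}). Second, for every class given by triads, we decide whether the game stays adequate under a computable bound on the number of rounds, and we find the exact complexity of computing the winner (Theorem~\ref{thm:main} in Section~\ref{sec:triads}). This classification is our main contribution. It has five outcomes, and it separates the usual notions of balance. For instance, \dPNL is decidable over locally balanced networks and undecidable over locally weakly balanced ones. In Section~\ref{sec:static} we show that one triad condition already makes the static language undecidable.

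Several of our tools come from earlier work. Labels that record changes of the model appear in tableaux for relation-changing and sabotage logics~\cite{AFH13,ABG18}, and turning frame conditions into rules is standard~\cite{Negri05}. Theorem~\ref{thm:adequacy} combines these ideas with the game of~\cite{FOPF24}. Remembering a world by changing one of its links is the idea behind the undecidability of relation-changing logics over arbitrary frames~\cite{AFHM18}. The closest complexity results concern monadic first-order logic~\cite{Lewis80} and hybrid logics over equivalence relations, where Mundhenk and Schneider~\cite{MS09} found NExpTime- and 2NExpTime-complete cases. These works treat particular frame classes. To cover all sets of triads we prove a structure theorem (Proposition~\ref{prop:shape}): a class that avoids three patterns consists of networks built either from nested partitions or from paths and cycles.

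\section{A Game Semantics for dPNL}\label{sec:game}

In this section we fix the semantics and define a semantic game whose rules do not mention the model.

\subsection{Kripke semantics and classes of networks}

A \emph{network} is a non-empty set of agents with a symmetric function $\lambda$ from pairs of agents to $\{+,-,0\}$ such that $\lambda(x,x)=+$. Two \emph{distinct} agents with $\lambda(x,y)=s$ are \emph{$s$-linked}, or \emph{$s$-neighbors}. The value $0$ means that the agents are strangers, and we treat it as a third sign. A \emph{model} $\M$ adds a valuation of the propositional variables and a denotation $\g(i)$ for each of infinitely many nominals. It is \emph{named} if $\g$ is onto. Both alphabets are countable. With $R^s=\lambda^{-1}(s)$ for $s\in\{+,-\}$, these are the \PNL-models of~\cite{FOPF24}.

The formulas of \dPNL are given, for $s\in\{+,-\}$, by
\[
\phi::=p\mid R^s(i,j)\mid\neg\phi\mid\phi\wedge\phi\mid\phi\vee\phi\mid\Diamond^s\phi\mid[A]\phi\mid\md{s}\phi\mid\md{\pm}\phi\mid\md{\oplus}\phi\mid\md{\ominus}\phi .
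\]
The atom $R^s(i,j)$ says that $\lambda(\g(i),\g(j))=s$. The modality $\Diamond^s$ is the diamond of $R^s$, and $[A]$ is the global box, with dual $\md{A}$. Let $\bar s$ be the sign opposite to $s$. Let $\M[xy{:}s]$ be $\M$ with the link between $x$ and $y$ set to $s$; if $x=y$, it is $\M$. The dynamic modalities are interpreted as follows:
\[
\begin{array}{lll}
\M,v\Vdash\md{s}\phi&\text{iff}&\M[xy{:}s],v\Vdash\phi\text{ for some }x,y\text{ with }\lambda(x,y)\neq\bar s,\\
\M,v\Vdash\md{\pm}\phi&\text{iff}&\M,v\Vdash\md{+}\phi\vee\md{-}\phi,\\
\M,v\Vdash\md{\oplus}\phi&\text{iff}&\M[vy{:}+],v\Vdash\phi\text{ for some }y\text{ with }\lambda(v,y)=-,\\
\M,v\Vdash\md{\ominus}\phi&\text{iff}&\M[vy{:}-],v\Vdash\phi\text{ for some }y\neq v\text{ with }\lambda(v,y)=+.
\end{array}
\]
Thus $\md{+},\md{-},\md{\pm}$ are the global link-adding modalities of~\cite{PSA21}. A formula without dynamic modalities is \emph{static}.

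For a set $\F$ of finite networks, $\mathrm{Forb}(\F)$ is the class of networks with no induced subnetwork isomorphic to a member of $\F$. Examples are the class of all networks, the collectively connected networks (no $0$-links), and the networks in which every cycle of non-zero links has an even number of negative links. The last example needs an infinite $\F$. A class constrains only the network at which evaluation starts. Updates may leave the class, so formulas can describe the loss and the recovery of balance.

\subsection{Semantic game}

A \emph{history} $u$ is a finite sequence of triples $(j,k,s)$, where $j,k$ are nominals and $s\in\{+,-\}$. The model $\M^u$ results from $\M$ by performing the updates $[\g(j)\g(k){:}s]$ in order. The \emph{labeled formula} $u,i:\phi$ is true in $\M$ iff $\M^u,\g(i)\Vdash\phi$. We omit empty histories, and we write $R^s_u(j,k)$ for $u,i:R^s(j,k)$, since $i$ is irrelevant there.

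A \emph{claim} is a Boolean combination of labeled formulas and equations $i\approx j$, the latter meaning $\g(i)=\g(j)$. The claims $i:p$, $R^s(i,j)$ and $i\approx j$ are \emph{elementary}. Every non-elementary labeled formula has an \emph{unfolding}, given in Figure~\ref{fig:unfold}. By the semantics, the formula is true iff its unfolding is true for some values of the parameters. The exception is $[A]$, where all values are required.

\begin{figure}[t]
\[
\begin{array}{l|c|l}
\text{labeled formula}&\text{parameters}&\text{unfolding}\\\hline
u,i:p\quad(u\text{ non-empty})&&i:p\\
u,i:\neg\phi&&\neg(u,i:\phi)\\
u,i:\phi\circ\psi\quad(\circ\in\{\wedge,\vee\})&&(u,i:\phi)\circ(u,i:\psi)\\
u,i:\Diamond^s\phi&j&R^s_u(i,j)\wedge(u,j:\phi)\\
u,i:[A]\phi&j&u,j:\phi\\
u,i:\md{s}\phi&j,k&\neg R^{\bar s}_u(j,k)\wedge(u(j,k,s),i:\phi)\\
u,i:\md{\pm}\phi&&(u,i:\md{+}\phi)\vee(u,i:\md{-}\phi)\\
u,i:\md{\oplus}\phi&j&R^-_u(i,j)\wedge(u(i,j,+),i:\phi)\\
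u,i:\md{\ominus}\phi&j&\neg\, i\approx j\wedge R^+_u(i,j)\wedge(u(i,j,-),i:\phi)\\
R^s_{u(k,l,s)}(i,j)&&ij\approx kl\vee R^s_u(i,j)\\
R^s_{u(k,l,\bar s)}(i,j)&&\neg(ij\approx kl)\wedge R^s_u(i,j)
\end{array}
\]
\caption{Unfoldings. Here $ij\approx kl$ abbreviates $\neg\, i\approx j\wedge((i\approx k\wedge j\approx l)\vee(i\approx l\wedge j\approx k))$.}\label{fig:unfold}
\end{figure}

\begin{definition}
A \emph{game state} is $\bP\alpha$ or $\bO\alpha$ for a claim $\alpha$. At $\bP\alpha$, \I am the proponent and \You the opponent; at $\bO\alpha$ the roles are reversed. The proponent chooses a disjunct of a disjunction, the opponent chooses a conjunct of a conjunction, and a negation exchanges the roles. A non-elementary labeled formula is replaced by its unfolding. The proponent chooses nominals for the parameters, except at $[A]$, where the opponent does. At an elementary claim, the proponent wins over $\M$ iff the claim is true in $\M$.
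\end{definition}

A non-elementary state is a \emph{Y-state} if the choice belongs to \You, and an \emph{I-state} otherwise. We say that $\bP\alpha$ \emph{holds} in $\M$ if $\alpha$ is true, and that $\bO\alpha$ holds if $\alpha$ is false.

\begin{lemma}\label{lem:sem}
There is no infinite sequence of moves. In a named model, an I-state holds iff some successor holds, and a Y-state holds iff all successors hold.
\end{lemma}
\begin{proof}
Give $u,i:\phi$ the weight $(\text{size of }\phi,\text{length of }u)$, ordered lexicographically, where $\md{\pm}$ counts as two symbols. Give equations the least weight. An unfolding lowers the largest weight in the claim. A Boolean move does not raise it and shortens the claim. The second assertion follows from the meaning of the unfoldings, since every agent has a name.
\end{proof}

By induction, \I have a winning strategy over a named model exactly at the states that hold in it.

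\section{The Disjunctive Game and Its Proof System}\label{sec:disj}

Fix a class $\K=\mathrm{Forb}(\F)$. We now play over all models based on $\K$ at once.

\subsection{Playing on a class of networks}

A \emph{sequent} $\Gamma\seq\Delta$ consists of two finite sets of claims. We identify it with the set $D$ of the states $\bO\alpha$ for $\alpha\in\Gamma$ and $\bP\alpha$ for $\alpha\in\Delta$. It is \emph{$\K$-valid} if, in every model based on a network in $\K$, some state of $D$ holds. In particular, a formula $\phi$ is valid over $\K$ iff $\seq i:\phi$ is $\K$-valid, for $i$ not in $\phi$.

\begin{definition}
In each \emph{round} of the game $\DG_\K(D)$, \I select a non-elementary state $g$ of the current set. The player who moves at $g$ chooses a successor, which is added to the set. \I win as soon as the elementary states of the current set form a $\K$-valid sequent. \You win if this never happens.
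\end{definition}

A round merges the duplication, scheduling and move steps of~\cite{FOPF24}.

\subsection{The proof system}

The system $\HS(\F)$ of sequents with histories has two schemes of logical rules:
\[
\frac{D,h}{D,g}\ (I)\qquad\qquad\frac{D,h_1\quad\cdots\quad D,h_m}{D,g}\ (Y)
\]
In $(I)$, $g$ is an I-state and $h$ is any successor. In $(Y)$, $g$ is a Y-state. If $g$ has no parameters, the $h_l$ are all its successors. Otherwise there is one premise, in which the parameters are distinct nominals not occurring in the conclusion. The set $D$ may contain $g$. For instance, the left rule for $\md{\oplus}$ is
\[
\frac{\Gamma,\ R^-_u(i,j)\wedge(u(i,j,+),i:\phi)\seq\Delta}{\Gamma,\ (u,i:\md{\oplus}\phi)\seq\Delta}\quad(j\text{ fresh}).
\]
The \emph{elementary rules} all have conclusion $\Gamma\seq\Delta$, and each premise adds one elementary claim to $\Gamma$.
\begin{description}
\item[(init)] No premises, if $\Gamma\cap\Delta$ contains an elementary claim.
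\item[(no)] No premises, if $R^+(i,j),R^-(i,j)\in\Gamma$.
\item[(ref)] One premise, adding $i\approx i$ or $R^+(i,i)$.
\item[(sym)] One premise, adding $R^s(j,i)$, if $R^s(i,j)\in\Gamma$.
\item[(rep)] One premise, adding $\varepsilon'$, if $\Gamma$ contains $i\approx j$ and an elementary claim $\varepsilon$, and $\varepsilon'$ results from $\varepsilon$ by replacing some occurrences of $i$ by $j$.
\item[($F$)] Let $F\in\F$ have agents $1,\dots,m$. Suppose that $R^s(i_x,i_y)\in\Gamma$ whenever $x<y$ are $s$-linked in $F$ with $s\neq0$. For each $x<y$ there is a premise adding $i_x\approx i_y$. If $x,y$ are $0$-linked, there are two more premises, adding $R^+(i_x,i_y)$ and $R^-(i_x,i_y)$ respectively.
\end{description}
There is no cut rule. Apart from relational atoms and the splitting of $\md{\pm}$, only subformulas of the end sequent occur in a proof.

\begin{remark}\label{rem:dds}
In the system $\mathbf{dDS}$, as printed in the arXiv version of~\cite{FOPF24}, an update acts on a relational context shared by all formulas of the sequent. Its left rule for $\md{+}$ therefore derives $k:\md{+}\Diamond^+p\seq k:\Diamond^+p$ from the provable premise $R^+(k,k);\,k:\Diamond^+p\seq k:\Diamond^+p$. The conclusion is false in the model with two strangers in which $p$ holds only at the agent other than $\g(k)$. This is why each formula carries its own history here.
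\end{remark}

\subsection{Adequacy}

\begin{theorem}\label{thm:adequacy}
Let $\F$ be any set of finite networks, $\K=\mathrm{Forb}(\F)$, and $D$ a \dPNL sequent. The following are equivalent:
\textbf{(1)} $D$ is $\K$-valid;
\textbf{(2)} \I have a winning strategy in $\DG_\K(D)$;
\textbf{(3)} $D$ is provable in $\HS(\F)$.
In particular, cut is admissible in $\HS(\F)$.
\end{theorem}

We first show that the elementary rules capture the winning condition.

\begin{lemma}\label{lem:el}
If the elementary part of $\Gamma\seq\Delta$ is $\K$-valid, then $\Gamma\seq\Delta$ is provable.
\end{lemma}
\begin{proof}
Suppose it is unprovable. Let $J$ be a finite non-empty set of nominals containing those of the sequent. There are finitely many elementary claims over $J$ and the variables of the sequent. Extend $\Gamma$ by such claims to a maximal $\Gamma'$ for which $\Gamma'\seq\Delta$ is unprovable. Every elementary rule over $J$ with this conclusion has an unprovable premise. By maximality, the claim added in that premise is already in $\Gamma'$.

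By (ref) and (rep), the equations of $\Gamma'$ define an equivalence on $J$ that is a congruence for the elementary claims in $\Gamma'$. By (ref), (sym) and (no), the quotient is a model in which one of these finitely many claims is true iff it belongs to $\Gamma'$. If some $i_1,\dots,i_m$ represented an induced copy of $F\in\F$, rule ($F$) would apply and none of the claims it adds would be in $\Gamma'$. So the network is in $\K$. By (init), the elementary claims of $\Delta$ are false in it. This contradicts the assumed validity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adequacy}]
(1)$\Rightarrow$(2). A \emph{task} is a Y-state, or an I-state together with a successor. List the tasks so that each occurs infinitely often. \I go through the list and carry out each task whose state is in the current set. Suppose that \I lose a run, and let $H$ be the set of states appearing in it. Then $H$ contains a successor of each of its Y-states and all successors of each of its I-states.

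Each finite set of elementary states of $H$ fails in some model based on $\K$. Since $\K$ is axiomatized by first-order sentences, compactness gives such a model in which all of them fail. Restrict it to the agents that have names. The result is still based on $\K$, and the elementary states of $H$ still fail. By Lemma~\ref{lem:sem} and induction, every state of $H$ fails. So $D$ is not $\K$-valid.

(2)$\Rightarrow$(3). Follow a winning strategy, letting \You instantiate parameters by one fixed choice of distinct fresh nominals each time. The resulting tree is finitely branching and has no infinite branch, so it is finite. Its inner nodes are instances of $(I)$ and $(Y)$, and its leaves are provable by Lemma~\ref{lem:el}.

(3)$\Rightarrow$(1). Suppose that all states in the conclusion of a rule fail in a model based on $\K$. We find a premise that fails as well. For $(Y)$ with parameters, let the fresh nominals denote agents that witness the failure of $g$. For ($F$), the agents $\g(i_1),\dots,\g(i_m)$ do not form a copy of $F$, so one of the added claims is true. The remaining rules are immediate.

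Cut preserves $\K$-validity, and hence provability.
\end{proof}

\section{From Triads to Bounded Games}\label{sec:triads}

Theorem~\ref{thm:adequacy} does not say how long \I may have to play. For classes given by triads, we now determine when a computable bound exists and how hard it is to find the winner.

\subsection{The classification}

A \emph{triad} is a multiset of three signs, so there are ten triads. For a set $T$ of triads, $\K_T$ is the class of networks in which any three distinct agents form a triad in $T$, and every link has a sign occurring in $T$. The second condition matters only for networks with two agents. Clearly $\K_T=\mathrm{Forb}(\F)$ for a finite $\F$.

The letters $a,b,c$ always denote the three signs in some order. We say that $T$ \emph{includes} one of the following patterns if it is a superset of the pattern for some such order:
\[
\begin{array}{ll}
W_1=\{aaa,aab,abb\}&L_1=\{aaa\}\\
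W_2=\{aaa,abb,abc,acc\}&L_2=\{aaa,aab,bbb\}\\
W_3=\{aaa,aab,aac,abc,bbb\}&L_3=\{aaa,aab,aac,bbb,bbc,ccc\}\\[1mm]
Z_1=\{aaa,aab,aac,abc\}&Z_2=\{aaa,aab,abc,acc,bbc,bcc\}.
\end{array}
\]
Including $L_d$ means that there are distinct signs $s_1,\dots,s_d$ with $s_hs_hs_k\in T$ for all $h\le k$. We put $L_0=\varnothing$.

\begin{definition}
The set $T$ is \emph{wild} if it includes $W_1$, $W_2$ or $W_3$, and \emph{tame} otherwise. Its \emph{depth} $d(T)$ is the largest $d$ such that $T$ includes $L_d$. Its \emph{level} $\ell(T)$ is $\max(d(T),2)$ if $T$ includes $Z_1$ or $Z_2$, and $d(T)$ otherwise.
\end{definition}

\begin{theorem}\label{thm:main}
Let $T$ be a set of triads.
\begin{enumerate}
\item If $T$ is wild, $\K_T$-validity of \dPNL sequents is $\Sigma^0_1$-complete. Validity over the finite networks in $\K_T$ is $\Pi^0_1$-complete.
\item If $T$ is tame, both problems are complete for coNP, coNExpTime, co2NExpTime or co3NExpTime, according as $\ell(T)$ is $0$, $1$, $2$ or $3$.
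\item The set $T$ is tame iff there is a computable function $f$ such that a sequent $D$ of size $n$ is $\K_T$-valid exactly when \I can win $\DG_{\K_T}(D)$ within $f(n)$ rounds.
\end{enumerate}
\end{theorem}

\begin{example}
Local balance requires that friends of friends and enemies of enemies be friends, and that enemies of friends be enemies. Local weak balance drops the requirement on enemies of enemies. Writing cc for collectively connected, Theorem~\ref{thm:main} gives the following completeness results for validity.
\begin{center}\small
\begin{tabular}{lll}
networks&permitted triads&complexity\\\hline
all&all ten&$\Sigma^0_1$\\
cc&${+}{+}{+},\ {+}{+}{-},\ {+}{-}{-},\ {-}{-}{-}$&$\Sigma^0_1$\\
cc, balanced&${+}{+}{+},\ {+}{-}{-}$&coNExpTime\\
cc, weakly balanced&${+}{+}{+},\ {+}{-}{-},\ {-}{-}{-}$&co2NExpTime\\
locally balanced&${+}{+}{+},\ {+}{-}{-},\ {+}00,\ {-}00,\ 000$&co2NExpTime\\
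disjoint unions of cc,&&\\
\quad weakly balanced ones&the previous five and ${-}{-}{-}$&co3NExpTime\\
locally weakly balanced&the previous six and ${-}{-}0$&$\Sigma^0_1$
\end{tabular}
\end{center}
\end{example}

The proof is divided into three propositions: the shape of tame networks, the upper bounds, and the lower bounds.

\subsection{The shape of tame networks}

A \emph{marking} assigns to each agent one of boundedly many marks. Each construction below needs boundedly many marks, and boundedly many constructions are composed. So a single absolute constant bounds the number of marks throughout.

\begin{definition}
A network is \emph{$0$-layered} if it has at most five agents. For $d\ge1$, it is \emph{$d$-layered} if it has a marking and equivalence relations $E_0\subseteq\dots\subseteq E_{d-1}$ such that the $E_0$-classes have at most five agents, and the sign of each link $xy$ is a function of the two marks and of $\{h: x\mathrel{E_h}y\}$.

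A network is \emph{linear} if it has a marking and a graph $H$ of maximum degree at most two on its agents, such that the sign of each link $xy$ is a function of the two marks and of $\min(\mathrm{dist}_H(x,y),5)$.
\end{definition}

A $d$-layered network is $(d+1)$-layered. Suppose that a network is split into two $d$-layered parts, with $d\ge1$, and that a marking determines the signs between the parts. Then the network is $d$-layered: take the unions of the equivalence relations and add the part to the mark. We call this \emph{gluing}.

We use the Ramsey numbers $R(3,3)=6$ and $R(3,3,3)=17$~\cite{GG55}.

\begin{lemma}\label{lem:two}
Let $T$ be tame, and let the links of $M\in\K_T$ use at most two signs. Then, for some $e\le2$, $M$ is $e$-layered and the triads occurring in $M$ include $L_e$.
\end{lemma}
\begin{proof}
If $M$ has at most five agents, take $e=0$. Otherwise it has a triangle of one sign. As $T$ does not include $W_1$, we can name the two signs $s,t$ so that $sst\notin T$. Then $M$ is partitioned into $s$-cliques with $t$-links between them. If there are at most two cliques, mark them and take $e=1$. If all cliques have at most two agents, let them be the $E_0$-classes and take $e=1$. Otherwise $ttt$, $tts$ and $sss$ all occur. Then take $e=2$, with equality as $E_0$ and the cliques as $E_1$-classes.
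\end{proof}

\begin{proposition}\label{prop:shape}
Let $T$ be tame with $d(T)\ge1$, and let $M\in\K_T$. Then $M$ is $d(T)$-layered, or else $M$ is linear and $T$ includes $Z_1$ or $Z_2$.
\end{proposition}
\begin{proof}
If $M$ has at most 16 agents, give each its own mark. Otherwise $M$ has a triangle $U$ of one sign, say $a$, so $aaa\in T$. Since $W_1$ is excluded, $T$ misses one of $aab,abb$ and one of $aac,acc$.

If $T$ misses both $abb,aac$ or both $aab,acc$, we are in Case~4 below, up to exchanging $b$ and $c$. Otherwise there are two possibilities. Either $T$ contains $aab,aac$ and misses $abb,acc$, which is Case~1 or Case~3. Or $T$ contains $abb,acc$ and misses $aab,aac$. Then it misses $abc$ because of $W_2$, which is Case~2.

\smallskip\noindent\textbf{Case 1:} $abb,acc,abc\notin T$. Being equal, $b$-linked or $c$-linked is an equivalence relation $E$, and Lemma~\ref{lem:two} applies to each class. If there are at most two classes, we conclude directly or by gluing. Otherwise, let $e$ be the largest value given by the lemma. The triad $aaa$ occurs, and so does $aas$ for every sign $s$ used inside a class. Hence $T$ includes $L_{e+1}$.

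Take the unions of the relations $E_0,\dots,E_{e-1}$ of the classes, and put $E_e=E$. Add to each mark the function that determines the signs inside its class. If $e=0$, use instead the isomorphism type of the class and the position of the agent in it. So $M$ is $(e+1)$-layered. This case does not use the triangle $U$.

\smallskip\noindent\textbf{Case 2:} $abb,acc\in T$ and $aab,aac,abc\notin T$. The network is partitioned into $a$-cliques, and all links between two given cliques have the same sign. Choose one agent from each clique. The resulting network $Q$ uses only $b$ and $c$; let $e$ be given by Lemma~\ref{lem:two}. Since $aaa,bba,cca\in T$, the set $T$ includes $L_{e+1}$.

If $e=0$, mark each agent by its clique. Otherwise let $E_0$ be equality, and pull the marks and the $e$ relations of $Q$ back to $M$, as $E_1,\dots,E_e$. Each $E_1$-class consists of at most five cliques, which we distinguish by marks. In both cases $M$ is $(e+1)$-layered.

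\smallskip\noindent\textbf{Case 3:} $aab,aac,abc\in T$ and $abb,acc\notin T$. Here $T$ includes $Z_1$, and we show that $M$ is linear. By $W_3$, we have $bbb,ccc\notin T$. So any two $b$-neighbors of an agent are $c$-linked, and any two $c$-neighbors are $b$-linked. In particular, each agent has at most two neighbors of each of these signs. Let $G$ be the graph of the $b$- and $c$-links.

We claim that a component of $G$ containing a $b$-path with four agents has at most five agents. Let $B$ be the component of this path in the graph of $b$-links. If $B$ contains a path $v_1\cdots v_5$, then $v_1,v_5$ are $c$-neighbors of $v_3$, so they are $b$-linked and $B$ is a $5$-cycle. Thus $B$ is a path or cycle with four or five agents. Each $v\in B$ is an end of a $b$-path with three agents, so it has a $c$-neighbor in $B$. Any other $c$-neighbor of $v$ is $b$-linked to that one and also lies in $B$. Hence $B$ is a component of $G$, proving the claim. The same holds for $c$-paths.

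Consider a component with more than five agents, in which $x$ has two $b$-neighbors $y,z$. Then $y$ has no $G$-neighbor $w\notin\{x,z\}$. Indeed, a $b$-link $yw$ gives the $b$-path $zxyw$, and a $c$-link $yw$ gives the $b$-path $yxzw$. The same applies to $z$. So $y$ and $z$ each have exactly one $b$-neighbor and one $c$-neighbor. Delete the edge $xz$. Do this once for every such $x$, and likewise with $b$ and $c$ exchanged. The edges $xy$ and $yz$ are never deleted, and the remaining graph has maximum degree at most two. Replace each component with at most five agents by an arbitrary path through its agents.

In the resulting graph $H$, neighbors in $G$ are at distance at most four. Number the agents from $1$ to $17$ so that distinct agents at $H$-distance at most eight have different numbers. Mark $x$ with its number and, for each number, with the sign of its link to the agent within distance four that bears this number, if there is one. All links at distance five or more have sign $a$. So $M$ is linear.

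\smallskip\noindent\textbf{Case 4:} $abb,aac\notin T$. An agent outside $U$ has at most one $b$-link to $U$, and cannot have both an $a$-link and a $c$-link to $U$. Let $X$ consist of the agents with at least two $a$-links to $U$, so that $U\subseteq X$. Let $Y$ consist of the others, which have at least two $c$-links to $U$. For any two agents, some member of $U$ different from both is $a$-linked to those of the two that lie in $X$ and $c$-linked to those in $Y$. Consequently:
\begin{itemize}
\item there is no $c$-link inside $X$ and no $a$-link between $X$ and $Y$;
\item if the sign $s$ is used inside $Y$, then $scc\in T$;
\item if there is a $b$-link between $X$ and $Y$, then $abc\in T$.
\end{itemize}
If $Y$ is empty, apply Lemma~\ref{lem:two}. So assume it is not, whence $acc\in T$.

Suppose first that $bcc,ccc\in T$. With $c$ in the role of $a$, the pattern $W_1$ forces $bbc\notin T$, and $W_3$ forces $abc\notin T$. As also $aac\notin T$, Case~1 applies with $c$ in the role of $a$.

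Otherwise $Y$, like $X$, uses at most two signs, so both are $d(T)$-layered. We can glue them if $|Y|\le2$, or if each agent of $X$ has links of just one sign to $Y$. Assume that neither holds. Then $|Y|\ge3$ and $abc\in T$. Two subcases remain.

\emph{(i) $bcc\notin T$.} Then $Y$ has no $b$-links, so it is partitioned into $a$-cliques with $c$-links between them. Suppose there are at least two cliques. If $x\in X$ is $b$-linked to $y\in Y$, then $x$ is $b$-linked to all agents of $Y$ outside the clique of $y$, because $bcc\notin T$. Repeating the argument, $x$ is $b$-linked to all of $Y$. This contradicts our assumption, so $Y$ is one $a$-clique.

Each agent of $X$ now has at most one $b$-neighbor in $Y$. So any two of them have a common $c$-neighbor, and they are not $b$-linked. Thus $X$ is an $a$-clique too, and the $b$-links form a matching. Let the matched pairs and the remaining singletons be the $E_0$-classes, and mark each agent with its side. Then $M$ is $1$-layered.

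\emph{(ii) $bcc\in T$ and $ccc\notin T$.} Then $Y$ has no $c$-links. So a link that is not a $b$-link has sign $a$ inside a side and sign $c$ across. If the $b$-links form a matching, $M$ is $1$-layered as in (i). Assume they do not.

Suppose that $aab\notin T$. As $abb\notin T$, each side uses only one sign, which for $X$ is $a$. If $Y$ were an $a$-clique, the $b$-links would form a matching. So $Y$ is a $b$-clique and $bbb\in T$. By $W_1$, we get $bbc\notin T$. But then each agent of $X$ has links of just one sign to $Y$, a contradiction.

Hence $aab\in T$. Now $W_2$, with $b$ in the role of $a$, forces $bbb\notin T$. So any two $b$-neighbors of an agent are $c$-linked and lie on different sides. The graph of $b$-links therefore has maximum degree two, and $M$ is linear, with the sides as marks. Since this graph is not a matching, $bbc\in T$. Thus $T$ includes $Z_2$.
\end{proof}

\subsection{Upper bounds}

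Linear networks are handled by the following lemma, proved in Appendix~\ref{app:proofs}. Bounds of this kind for theories of a one-one function go back to Ferrante and Rackoff~\cite{FR79}.

\begin{lemma}\label{lem:paths}
Consider first-order sentences of size $2^{O(n)}$ and quantifier rank $O(n)$ about graphs with $2^{O(n)}$ vertex colors. Their satisfiability, and their finite satisfiability, over graphs of maximum degree at most two can be decided in nondeterministic time $2^{2^{O(n)}}$.
\end{lemma}

\begin{proposition}\label{prop:upper}
If $T$ is tame, the upper bounds of Theorem~\ref{thm:main}(2) hold.
\end{proposition}
\begin{proof}
We decide whether a sequent $D$ of size $n$ has a countermodel based on $\K_T$.

If $d(T)=0$, every network in $\K_T$ has at most 16 agents. Guess a model. There are boundedly many networks on its agents, so we can tabulate the truth of each subformula, in each of these networks and at each agent, in polynomial time. This gives NP.

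Let $d=d(T)\ge1$. Apply the unfoldings repeatedly, reading parameters as quantified variables, and quantify the nominals of $D$ existentially. Add the universal axioms of $\K_T$. We obtain a first-order sentence $\chi$ stating that the network is in $\K_T$ and that $D$ fails for some denotation of its nominals. It has size $2^{O(n)}$, quantifier rank $q=O(n)$, and at most $n$ unary predicates.

Suppose that $\chi$ has a $d$-layered model. Color each agent by its mark and the predicates it satisfies, and let $E_d$ be the total relation. For $h=1,\dots,d$ in turn, do the following: inside each $E_h$-class, wherever more than $q$ of the $E_{h-1}$-classes are isomorphic, keep only $q$ of them. Each step preserves sentences of rank $q$. Indeed, in the Ehrenfeucht--Fra\"iss\'e game, Duplicator matches each newly visited $E_{h-1}$-class with an unvisited isomorphic one in the same $E_h$-class, and then plays by the isomorphism. The signs are definable without quantifiers from the colors and the $E_h$, so $\chi$ remains true.

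There are $t_0=2^{O(n)}$ isomorphism types of $E_0$-classes, and at most $t_h=(q+1)^{t_{h-1}}$ types of pruned $E_h$-classes. The final model has at most $5\prod_{h<d}qt_h$ agents, a number that is $d$-fold exponential in a polynomial of $n$. We guess a network of this size with a valuation and evaluate $\chi$ directly.

If $T$ includes $Z_1$ or $Z_2$, we may instead guess one of the finitely many symmetric functions that give the signs of a linear network. Substituting its first-order definition into $\chi$ gives a sentence about colored graphs, to which Lemma~\ref{lem:paths} applies. By Proposition~\ref{prop:shape}, one of the two procedures accepts iff $\chi$ is satisfiable. The same argument covers finite satisfiability.
\end{proof}

\subsection{Lower bounds}

A dynamic modality is \emph{suitable for $a$} if it can change the sign of an $a$-link. Thus $\md{\ominus}$ is suitable for $+$, $\md{\oplus}$ for $-$, and each of $\md{+},\md{-},\md{\pm}$ for $0$. We use such a modality to store the value of a first-order variable.

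Let $X,Y$ be propositional variables, which we also read as sets of agents. Let $\psi$ be a first-order sentence with atoms $x=y$, $p(x)$ and $R^s(x,y)$. Suppose that each of its variables $x_1,\dots,x_m$ is quantified once, with $x_h$ restricted to $S_h\in\{X,Y\}$. \emph{Registers} for $\psi$ in a model are distinct agents $r_1,\dots,r_m$ outside $X\cup Y$ such that $r_h$ is $a$-linked to every agent of $S_h$.

\begin{lemma}\label{lem:reg}
Let $\blacklozenge$ be suitable for $a$. From $\psi$ one can compute, in polynomial time, a formula $\psi^\circ$ without nominals whose only dynamic modality is $\blacklozenge$, such that:
\textbf{(1)} if $\psi^\circ$ is true at an agent of $\M$, then $\psi$ is true in $\M$;
\textbf{(2)} if $\psi$ is true in a model with registers, then so is $\psi^\circ$, for some valuation of $m$ new variables.
\end{lemma}
\begin{proof}
Let $\tau$ be $-$ if $\blacklozenge$ is $\md{\ominus}$ or $\md{-}$, and $+$ otherwise. Then $\tau\ne a$. Take new variables $e_1,\dots,e_m$ and put $\nu_h=S_h\wedge\Diamond^\tau e_h$. Let $\rho$ be the conjunction, over all $h$, of
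\[
[A]\Bigl(e_h\to\neg X\wedge\neg Y\wedge\bigwedge_{k\ne h}\neg e_k\Bigr),\qquad[A]\neg\nu_h,\qquad[A](S_h\to\blacklozenge\nu_h).
\]
Put $\psi^\circ=\rho\wedge\psi^*$, where $*$ commutes with the Boolean connectives and
\begin{align*}
(x_h=x_k)^*&=\md{A}(\nu_h\wedge\nu_k),& p(x_h)^*&=\md{A}(\nu_h\wedge p),\\
R^s(x_h,x_k)^*&=\md{A}(\nu_h\wedge\Diamond^s\nu_k),&(\exists x_h{\in}S_h\,\chi)^*&=\md{A}\blacklozenge(\nu_h\wedge\chi^*).
\end{align*}

Suppose that $\rho$ holds in $\M$. Consider an assignment of values $v_h\in S_h$ to the variables in scope at a subformula $\chi$. A model \emph{represents} this assignment if it arises from $\M$ by giving sign $\tau$, for each such $h$, to one link between $v_h$ and an $e_h$-agent. In such a model, $\nu_h$ holds exactly at $v_h$ if $x_h$ is in scope, and nowhere otherwise. The links inside $X\cup Y$ are those of $\M$.

We show by induction that $\chi$ is true in $\M$ under the assignment iff $\chi^*$ is true in the representing model. Atoms and connectives are immediate. For $\exists x_h$, an update that makes $\nu_h$ true at $v$ must give sign $\tau$ to a link between $v\in S_h$ and an $e_h$-agent. It therefore leads to a model representing the assignment extended by $v$. Conversely, for each $v\in S_h$ the last conjunct of $\rho$ provides such an update in $\M$. Its link has not been touched by the earlier updates, so it is still available.

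This proves (1). For (2), let $e_h$ hold exactly at $r_h$, which makes $\rho$ true.
\end{proof}

We also need a standard encoding of large numbers by nested sets, in the style of~\cite{CH90}. Let $N_1=2^n$ and $N_{h+1}=2^{N_h}$. The \emph{$d$-tiling problem} asks, given a finite set of tiles with matching conditions, a corner tile, and $n$ in unary, whether the $N_d\times N_d$ square can be tiled. By the usual encoding of Turing machine runs, it is hard for nondeterministic $d$-fold exponential time (see~\cite[Section~6.1]{BGG97}). The next lemma is proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:tile}
Let $1\le d\le3$. From an instance of the $d$-tiling problem one can compute, in polynomial time, a first-order sentence $\theta$ that is satisfiable iff a tiling exists. It uses unary predicates and binary predicates $F_1,\dots,F_d$. Every model of $\theta$ is finite, and in it $F_1\subseteq\dots\subseteq F_d$ are equivalence relations, with $F_1$ equality. If $d\ge2$, all $F_2$-classes have $2^n$ elements.
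\end{lemma}

\begin{proposition}\label{prop:lower}
The lower bounds of Theorem~\ref{thm:main}(1) and (2) hold. For $T$ wild or of positive level, they hold for formulas without nominals that use a single dynamic modality, namely any one that is suitable for the sign $a$ of the pattern that $T$ includes.
\end{proposition}
\begin{proof}
The network with one agent is in every $\K_T$, so validity is coNP-hard by propositional logic.

In the other cases, we start with a first-order sentence $\theta$. We restrict its quantifiers to $X$, require $X$ to be non-empty, and replace its binary predicates by definitions in terms of links. After renaming bound variables apart, we get a sentence $\psi$ as in Lemma~\ref{lem:reg}. Any model of $\psi$ yields a model of $\theta$ with domain $X$. Conversely, we turn each model of $\theta$ into a model of $\psi$ with registers, using only the signs and triads of the pattern, and preserving finiteness. Then $\theta$ is (finitely) satisfiable iff $\neg\psi^\circ$ is not valid over (the finite networks in) $\K_T$.

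\smallskip\noindent\textbf{Patterns $W_1$ and $W_2$.} Let $\theta$ be a sentence about undirected graphs. For such sentences, satisfiability is $\Pi^0_1$-complete and finite satisfiability is $\Sigma^0_1$-complete~\cite{BGG97,EF99}. Call distinct $x,x'\in X$ adjacent if they have a common $b$-neighbor in $Y$. Given a graph, let $X$ be its set of vertices and $Y$ its set of edges. Form two $a$-cliques, one from $X$ and the registers of the $X$-variables, the other from $Y$ and the remaining registers. Join each vertex by $b$-links to its incident edges. Give all other links between the cliques the sign $a$ for $W_1$, and the sign $c$ for $W_2$. Every triangle has two agents in one clique, so its triad is in the pattern.

\smallskip\noindent\textbf{Pattern $W_3$.} Call distinct $x,x'\in X$ adjacent if there are $y,y'\in Y$ such that $xy$, $yy'$, $y'x'$ have signs $b,c,b$. Given a graph, let $X$ be its set of vertices and $Y$ the set of pairs of a vertex and an incident edge. Each vertex forms a $b$-clique with its pairs, and the two pairs of an edge are $c$-linked. All other links, including those of the registers, have sign $a$. The $b$-links form disjoint cliques and the $c$-links form a matching. This excludes $abb,bbc,acc,bcc,ccc$ and leaves only triads of $W_3$.

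\smallskip\noindent\textbf{Pattern $L_d$.} Take $\theta$ from Lemma~\ref{lem:tile}, and let $s_1,\dots,s_d$ be the first $d$ of $a,b,c$. Define $F_h(x,y)$ to mean that $x=y$ or that the link $xy$ has one of the last $h-1$ of these signs. Given a model of $\theta$, link distinct $x,y$ by $s_{d-h+1}$, where $h$ is the largest index such that $F_h(x,y)$ fails. Link the registers to all other agents by $a$. In each triangle the sign of least index occurs at least twice, so all triads are in $L_d$.

\smallskip\noindent\textbf{Patterns $Z_1$ and $Z_2$.} Take $\theta$ from Lemma~\ref{lem:tile} with $d=2$. We define a graph $\sim$ on $X$ below, and let $F_2(x,y)$ say that $x,y$ are at distance at most $2^n$ in it. This is the formula $\delta_n$, of polynomial size, where $\delta_0(x,y)$ is $x=y\vee x\sim y$ and $\delta_{k+1}(x,y)$ is
\[
\exists z\,\forall v\,\forall w\,\bigl((v=x\wedge w=z)\vee(v=z\wedge w=y)\to\delta_k(v,w)\bigr),
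\]
with all quantifiers restricted to $X$. Since the $F_2$-classes of a model of $\theta$ have $2^n$ elements, it suffices to realize each class as a separate $\sim$-path.

For $Z_1$, let $x\sim y$ mean that $x,y$ are $b$- or $c$-linked. Use paths whose links alternate between $b$ and $c$, and give all other links the sign $a$. Only triads of $Z_1$ occur.

For $Z_2$, let $x\sim x'$ mean that $x,x'$ are $b$-linked or joined by a $b$-path $xyy'x'$ with $y,y'\in Y$. Realize each class by a $b$-path whose agents lie on the sides $X,X,Y,Y,X,X,\dots,Y,Y,X,X$ in this order. Put each register on the side of its variable, without making $X$ or $Y$ true of it. Give all remaining links the sign $a$ inside a side and $c$ across. A triangle without $b$-links is $aaa$ or $acc$. With one $b$-link it is $aab$, $bcc$ or $abc$. With two it is $bbc$, since agents two steps apart on a path lie on different sides. Three $b$-links do not occur.
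\end{proof}

In particular, over the class of all networks each of the five dynamic modalities alone makes validity undecidable. Over collectively connected networks, each of $\md{\oplus}$ and $\md{\ominus}$ does.

\subsection{Bounding the game}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Validity over $\K_T$ is in $\Sigma^0_1$ by Theorem~\ref{thm:adequacy}. Finite validity is in $\Pi^0_1$, since finite countermodels can be enumerated. So (1) and (2) follow from Propositions~\ref{prop:upper} and~\ref{prop:lower}.

For (3), note that a move chooses at most two nominals, and that nominals not occurring in the current position are interchangeable. By induction on $m$, whether \I can win within $m$ rounds is unchanged if the players may use only the current nominals and the first two unused ones. Each round then offers finitely many choices. The winning condition is decidable, as it suffices to inspect models with at most as many agents as there are nominals in the position. Hence it is decidable whether \I can win within $m$ rounds. Moreover, if \I have a winning strategy at all, then by K\"onig's lemma \I can win within some finite number of rounds.

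If $f$ exists, validity is therefore decidable, and $T$ is tame by (1). Conversely, let $T$ be tame. Up to renaming there are finitely many sequents of size $n$, and by (2) we can list the valid ones. For each of them, search for the least $m$ such that \I can win within $m$ rounds. The search ends by Theorem~\ref{thm:adequacy}. Let $f(n)$ be the maximum of these numbers, or $0$ if there are none.
\end{proof}

\section{Triads and the Static Language}\label{sec:static}

The lower bounds above use a dynamic modality. We now show that a triad condition can also cause undecidability on its own. The proof forces a grid through a frame condition in three variables, a method used for elementary modal logics in~\cite{KMO11}.

\begin{theorem}\label{thm:static}
Let $T$ consist of all triads except ${+}{+}0$, so that two friends of an agent are never strangers. Then $\K_T$-validity of static formulas, with $[A]$ and without nominals, is undecidable.
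\end{theorem}
\begin{proof}
We reduce from the undecidable problem of tiling $\mathbb{N}^2$~\cite{Berger66}. Take a variable for each tile and a variable $c_z$ for each \emph{coordinate} $z\in\mathbb{Z}_5^2$. Let $B=\{\pm(1,0),\pm(0,1),\pm(1,1)\}$. Call a friend of $x$ a \emph{right} or \emph{upper} friend if its coordinate is that of $x$ plus $(1,0)$ or $(0,1)$, respectively. One formula $[A]\phi$ expresses the following:
\begin{itemize}
\item every agent has exactly one tile and exactly one coordinate;
\item every agent has a right friend and an upper friend;
\item the tile of an agent matches the tiles of all its right and upper friends;
\item $c_z\to\neg\Diamond^-c_{z+\beta}$ holds for all $z$ and all $\beta\in B$.
\end{itemize}

Suppose that $[A]\phi$ holds in a model based on $\K_T$. Let $y$ be a right friend and $v$ an upper friend of $x$, and let $w$ be an upper friend of $y$. The four agents have different coordinates. The agents $x,w$ have the common friend $y$, so they are not strangers. By the last item they are not enemies, so they are friends. Now $v,w$ have the common friend $x$, and the same argument makes $w$ a right friend of $v$. Starting from a row of right friends and a column of upper friends, we can thus fill in a grid of agents. Their tiles form a tiling.

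Conversely, given a tiling, take $\mathbb{N}^2$ as the set of agents, with coordinates modulo $5$. Two distinct points are friends if their difference is in $B$, enemies if it is in $\{-2,\dots,2\}^2\setminus B$, and strangers otherwise. Two friends of a point differ by an element of $\{-2,\dots,2\}^2$, so the network is in $\K_T$. Reduction modulo $5$ is injective on this square, so $[A]\phi$ holds.
\end{proof}

\section{Concluding Remarks}

We have extended the correspondence between validity, winning strategies and cut-free proofs to the full dynamic language, over all classes given by forbidden finite subnetworks. For classes given by triads, three patterns decide whether the game admits a computable bound, and five more determine the complexity of finding the winner when it does. Theorem~\ref{thm:main}(1) also shows a limit of the approach: for a wild set of triads, no effective proof system is sound and complete for the finite networks in the class.

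Three questions remain open. The bound $f$ in Theorem~\ref{thm:main}(3) is only shown to be computable, and we do not know its optimal growth. For the static language, Theorem~\ref{thm:main} gives decidability for every tame set and Theorem~\ref{thm:static} gives undecidability for one wild set, but we have no full classification. Finally, Proposition~\ref{prop:shape} relies on the symmetry of links, and networks of one-way influence would need a different analysis.

\appendix
\section{Remaining proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:paths}]
We use Hanf's theorem in the following form~\cite{FSV95,EF99}. For each $q$ there are $r,t\le2^{O(q)}$, independent of the number of colors, with this property. Two colored graphs of maximum degree at most two, finite or infinite, satisfy the same sentences of rank at most $q$ if each isomorphism type of pointed $r$-ball occurs equally often in both, or at least $t$ times in both. Let $q$ be the rank of the input. Call a number \emph{small} if it is $2^{2^{O(n)}}$. The number of ball types is small.

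\emph{Shrinking a model.} For each ball type, choose $t$ vertices of that type, or all of them if there are fewer. Call a vertex \emph{protected} if it is within distance $2r+2$ of a chosen one. Delete the components that contain no chosen vertex, and orient the others, which are paths or cycles. There is a small number of protected vertices, and hence of maximal stretches of unprotected ones.

The \emph{window} of a vertex is the sequence of colors at offsets $-r,\dots,r$ from it, with blanks beyond the ends of a path. Let $w$ be the number of possible windows, which is small. On a path, or on a cycle of length greater than $2r+1$, the window determines the ball type. Every cycle that we modify keeps its protected vertices and so stays longer than this.

Suppose that $x$ precedes $y$ in an unprotected stretch and that they have the same window. Remove the segment $(x,y]$ and join $x$ to the successor of $y$, if any. Every remaining vertex keeps its window. In this way we shorten each finite unprotected stretch to at most $w$ vertices. In an infinite unprotected stretch, read outwards, take $x$ before $y$ with the same window among the first $w+1$ vertices. Replace everything after $x$ by infinitely many copies of $(x,y]$. Old vertices keep their windows, and each new vertex has the window of the vertex it copies.

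Chosen vertices keep their ball types. Every other vertex has the type of an unchosen vertex of the original graph, and such a type has $t$ chosen vertices. By Hanf's theorem, the new graph is still a model. It consists of a finite graph of small size and a small number of periodic rays, with periods at most $w$. If the original model was finite, there are no rays.

\emph{Checking a model.} Guess such a description, without rays in the finite case. To evaluate the sentence, suppose that some quantifiers have been instantiated. Consider a candidate for the next one that lies on a ray, more than $w+2r+2$ steps beyond the start of the periodic part and beyond all earlier choices on that ray. Give the earlier choices and the candidate new colors, so that the rest of the formula becomes a sentence of rank at most $q$.

Moving the candidate back by one period does not change the number of occurrences of any ball type. Indeed, the balls containing the candidate are merely shifted, and the other affected balls have types that occur infinitely often along the ray. By Hanf's theorem, the truth value is unchanged. So it suffices to inspect the finite part and the first $q(w+2r+3)$ vertices of each ray, with the $h$-th nested quantifier limited to the first $h(w+2r+3)$. The evaluation then takes time $2^{2^{O(n)}}$.
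\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tile}]
The sentence $\theta$ states that $F_1$ is equality and that the $F_h$ are nested equivalence relations. Call an $F_h$-class an \emph{$h$-block}. Each $h$-block stores two numbers below $N_h$, the first of which is its \emph{address}. By induction on $h$, we define formulas saying that a stored number is zero or maximal, and that the corresponding numbers of two $h$-blocks are equal, increasing, or consecutive.

For $h=1$, the binary digits are given by $2n$ unary predicates, and the formulas are Boolean combinations of polynomial size.

For the step from $h$ to $h+1\le d$, we require three things of each $(h+1)$-block. It contains an $h$-block with address zero. With each non-maximal address, it contains the next one. Different $h$-blocks in it have different addresses. Thus each address below $N_h$ occurs in it exactly once. Two new unary predicates, required to be constant on $h$-blocks, give the digits at that address of the two numbers stored by the $(h+1)$-block.

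A number is zero or maximal if all its digits are $0$ or all are $1$. Two numbers are equal if their digits agree at equal addresses. The first is smaller if at some address its digit is $0$ and the other's is $1$, and they agree at all larger addresses. They are consecutive if, in addition, the first has $1$ and the second has $0$ at all smaller addresses. Each of these formulas uses a bounded number of formulas of level $h$. Since $d\le3$, all sizes are polynomial.

Finally, $\theta$ states that some $d$-block stores $(0,0)$, that the stored pairs are closed under increasing either non-maximal component by one, and that different $d$-blocks store different pairs. So the $d$-blocks correspond bijectively to the cells of the $N_d\times N_d$ square. With one predicate per tile, constant on $d$-blocks, $\theta$ also states that each cell has exactly one tile, that $(0,0)$ has the corner tile, and that adjacent cells match.

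Every model of $\theta$ is therefore finite and yields a tiling, and for $d\ge2$ its $2$-blocks have $N_1=2^n$ elements. Conversely, a tiling yields a model: take one $d$-block for each cell, and recursively fill each $(h+1)$-block with one $h$-block for each address.
\end{proof}

\end{document}
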